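\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\hErr}{\widehat{\mathrm{Err}}_{\alpha}}
\newcommand{\hM}{\hat{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[1]{\bigl\lVert #1\bigr\rVert_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Prediction error after model search: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

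\begin{document}
\maketitle

\begin{abstract}
Tian estimated the prediction error of least squares after an arbitrary
variable selection step by adding Gaussian noise of relative variance $\alpha$
to the response. Her main result is that, per observation, the estimator has
bias $O(\alpha)$ and variance $O(1/(n\alpha^2))$, and hence mean squared error
$O(n^{-1/2})$ at $\alpha=n^{-1/4}$. We give a short, self-contained proof of
all three statements. One pointwise inequality and one union bound control the
mean squared error directly, and the variance bound comes with it. The bias
bound follows from the Cauchy--Schwarz inequality at two noise levels. The
proof needs a weaker sparsity condition than the original, and it shows that a
fixed $\alpha$ gives mean squared error $O(n^{-1})$. The bound on the mean
squared error extends to sub-Gaussian errors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

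Let $X\in\real^{n\times p}$ be a fixed design, and suppose that we observe
\begin{equation}
\label{eq:model}
y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2 I),
\end{equation}
with $\sigma^2$ known and $\mu\in\real^n$ arbitrary. A measurable rule $\hM$
picks a model from a finite collection $\cM$, and each model $M$ has a hat
matrix $H_M$. Best subset selection and the relaxed Lasso are the standard
examples. The quantity to be estimated is
\[
\Err=\E\norm{y_{new}-H_{\hM(y)}\,y}^2,
\]
where $y_{new}$ is an independent copy of $y$. The $C_p$ statistic ignores the
search, and Stein's formula does not apply because the fit may jump as $y$
varies.

\citet{tian} constructed an estimator $\hErr$ by running the search on a
randomized response. For sparse and reasonably accurate selection rules, her
main result (Theorems 3.5 and 3.10, combined in Corollary 3.11; we refer to the
arXiv version throughout) reads
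\begin{equation}
\label{eq:main}
\begin{gathered}
\frac1n\bigl|\E\,\hErr-\Err\bigr|=O(\alpha),\qquad
\Var\biggl[\frac{\hErr}{n}\biggr]=O\Bigl(\frac1{n\alpha^2}\Bigr),\\
\frac1{n^2}\,\E\bigl(\hErr-\Err\bigr)^2=O(n^{-1/2})
\quad\text{for }\alpha=n^{-1/4}.
\end{gathered}
\end{equation}
Three lines of work bear on this result.

\begin{description}
\item[The original proof] rests on five lemmas. For the bias, it
differentiates the risk in the noise variance and bounds the derivative along
an interval. For the variance, it conditions on the selected model and uses the
variance of $C_p$, obtained from a formula for Gaussian quadratic forms. Both
parts use a maximal inequality, which is derived from eigendecompositions of
the hat matrices and an optimization over Gaussian moments with Stirling's
formula.

\item[The coupled bootstrap] of \citet{olt} uses the same randomization in a
different estimator, which applies to any fitting rule. Its bias is again
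studied through the derivative of the risk in the noise level. \citet{fry}
extend the unbiasedness of both estimators to correlated Gaussian data.

\item[Antithetic randomization] \citep{lps,clp} reduces the variance by
correlating several draws of the added noise. The normal means results in these
papers concern the limit $\alpha\to0$ with $n$ fixed.
\end{description}
The original argument is the only earlier proof of \eqref{eq:main} that we
know.

Our proof compares both $\hErr$ and $\Err$ with the constant $n\sigma^2$. The
estimation error $H_My-\mu$ lies in the small subspace spanned by $\mu$ and the
selected columns. Apart from one centered $\chi^2_n$ variable and a trace,
everything is therefore bounded pointwise by the approximation error and by the
largest projection of the noise onto such a subspace. The triangle inequality
in $L^2$ then gives the second and third statements of \eqref{eq:main}
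together. This step uses no conditioning, no unbiasedness and no bound on the
bias. For the first statement we compare two Gaussian densities directly, so
the risk is never differentiated.

We use two lemmas, each proved in a few lines. Both are of a familiar kind, and
the contribution here is the reduction to them. The first is the exponential
moment bound for a maximum \citep[Section 2.5]{blm}, which \citet{tr} applied
to search degrees of freedom. Adjoining $\mu$ to the model space is a standard
device in Gaussian model selection \citep[see][Chapter 2]{giraud}. The second
is a crude relative of the change of expectation inequalities in
\citet[Lemma 2.1]{ds}.

\subsection{Organization}

Section \ref{sec:method} recalls the estimator and its unbiasedness. Section
\ref{sec:bv} proves \eqref{eq:main}, with the two lemmas deferred to Section
\ref{sec:lemmas}. Section \ref{sec:further} gives a matching lower bound and
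the sub-Gaussian extension, neither of which is needed for \eqref{eq:main}.
Section \ref{sec:discussion} comments on the strength of the assumptions.

\section{The method of estimation}
\label{sec:method}

\subsection{Randomized responses}

Fix $\alpha>0$ and draw $\omega\sim N(0,\alpha\sigma^2I)$ independently of
$(y,y_{new})$. Following \citet{tt} and \citet{tian}, put
\[
y^*=y+\omega,\qquad y^-=y-\omega/\alpha,\qquad H=H_{\hM(y^*)}.
\]
Tian's estimator, and the prediction error after randomized selection, are
\[
\hErr=\norm{y^--Hy}^2+2\sigma^2\tr H-\frac{n\sigma^2}{\alpha},
\qquad
\Err_\alpha=\E\norm{y_{new}-Hy}^2 .
\]
Dividing all vectors by $\sigma$, and rescaling the argument of $\hM$ to match,
divides $\Err$, $\Err_\alpha$ and $\hErr$ by $\sigma^2$. \emph{We therefore
take $\sigma=1$ from now on.}

Write $\epsilon^*=y^*-\mu$, $\epsilon^-=y^--\mu$, $s=1+1/\alpha$ and
$\theta=1/s=\alpha/(1+\alpha)$. The vectors $\epsilon^*$ and $\epsilon^-$ are
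jointly Gaussian and uncorrelated, hence independent, and
\begin{equation}
\label{eq:split}
\epsilon^*\sim N(0,(1+\alpha)I),\qquad
\epsilon^-\sim N(0,sI),\qquad
\epsilon=(1-\theta)\epsilon^*+\theta\epsilon^- .
\end{equation}

\subsection{Unbiasedness}

Let $L(x,x')=\norm{H_{\hM(x)}x'-\mu}^2$ be the loss when we select with $x$ and
fit with $x'$. Integrating out $y_{new}$ gives
\begin{equation}
\label{eq:targets}
\Err=n+\E L(y,y),\qquad \Err_\alpha=n+\E L(y^*,y).
\end{equation}
Put $\Delta=Hy-\mu$, so that $\norm{\Delta}^2=L(y^*,y)$ and
$y^--Hy=\epsilon^--\Delta$. Expanding the square,
\begin{equation}
\label{eq:expand}
\hErr=n+L(y^*,y)+\bigl(\norm{\epsilon^-}^2-ns\bigr)
-2\bigl(\ip{\epsilon^-}{\Delta}-\tr H\bigr).
\end{equation}
The next result and its argument are from \citet[Theorem 2.1]{tian}.

\begin{theorem}
\label{thm:unbiased}
For any matrices $H_M$ and any $\alpha>0$, we have $\E\,\hErr=\Err_\alpha$.
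\end{theorem}

\begin{proof}
By \eqref{eq:split}, $\Delta$ is $\theta H\epsilon^-$ plus a function of $y^*$.
Hence $\E[\ip{\epsilon^-}{\Delta}\mid y^*]=\theta s\tr H=\tr H$, and the last
two terms of \eqref{eq:expand} have mean zero.
\end{proof}

\section{Bias and variance under randomization}
\label{sec:bv}

From here on, models are subsets of $\{1,\dots,p\}$. We write
$a(x)=\norm{\mu-H_{\hM(x)}\mu}^2$ for the approximation error, and
$\norm{W}_{L^2}=(\E W^2)^{1/2}$ for a real random variable $W$.

\begin{assumption}
\label{A:proj}
Each $H_M$ is the orthogonal projection onto the span of the columns of $X$
indexed by $M$.
\end{assumption}

\begin{assumption}
\label{A:size}
The largest model size $K=\max_{M\in\cM}|M|$ satisfies
$K\log(p+1)=O(\sqrt n)$.
\end{assumption}

\begin{assumption}
\label{A:acc}
For some fixed $\delta>0$, with $Z\sim N(0,I)$,
\[
B:=\sup_{1\le\tau\le1+\delta}\Lnorm{a(\mu+\sqrt{\tau}Z)}=O(\sqrt n).
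\]
\end{assumption}

Assumptions \ref{A:proj} and \ref{A:acc} are Tian's. Assumption \ref{A:size}
is weaker than her condition $K^2\log p=O(\sqrt n)$. We do not need her
conditions on the interiors and boundaries of the selection regions.

The last two assumptions enter through a single number $R$, defined by
\[
D=4\log|\cM|+2K+8,\qquad R=B+D .
\]
Since $|\cM|\le(p+1)^K$, they give $R=O(\sqrt n)$.

Let $P_M$ be the orthogonal projection onto the span of $\mu$ and the columns
indexed by $M$, and set
\[
Q(z)=\max_{M\in\cM}\norm{P_Mz}^2 .
\]

\begin{lemma}
\label{lem:max}
If $z\sim N(0,vI)$, then $\norm{Q(z)}_{L^2}\le vD$.
\end{lemma}

By Assumption \ref{A:proj} and Pythagoras' theorem,
\begin{equation}
\label{eq:pyth}
L(x,x')=a(x)+\norm{H_{\hM(x)}(x'-\mu)}^2\le a(x)+Q(x'-\mu).
\end{equation}
For $0<\alpha\le\delta$, Lemma \ref{lem:max} therefore gives
\begin{equation}
\label{eq:loss}
\Lnorm{L(y,y)}\le R,\qquad
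\Lnorm{L(y^*,y)}\le R,\qquad
\Lnorm{L(y^*,y^*)}\le(1+\alpha)R .
\end{equation}
In particular, by \eqref{eq:targets},
\begin{equation}
\label{eq:interval}
\Err,\ \Err_\alpha\in[n,\,n+R].
\end{equation}

\subsection{Bias}

By \eqref{eq:interval}, the bias per observation is at most $R/n=O(n^{-1/2})$.
This is already $O(\alpha)$ when $\alpha\ge n^{-1/2}$. The following bound
covers arbitrarily small $\alpha$ as well.

\begin{theorem}
\label{thm:bias}
Under Assumption \ref{A:proj}, for $0<\alpha\le\delta$,
\[
|\Err_\alpha-\Err|\le\alpha\bigl(2n+(1+\alpha)\sqrt n\,R\bigr).
\]
\end{theorem}

The proof uses the following comparison of the two noise levels.

\begin{lemma}
\label{lem:change}
If $f:\real^n\to\real$ is measurable and both $f(y)$ and $f(y^*)$ have $L^2$
norm at most $F$, then $|\E f(y^*)-\E f(y)|\le\alpha\sqrt n\,F$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Lemma \ref{lem:change} with $f(x)=L(x,x)$, together with \eqref{eq:loss}, gives
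\[
|\E L(y^*,y^*)-\E L(y,y)|\le\alpha(1+\alpha)\sqrt n\,R .
\]
By \eqref{eq:split} and independence,
$\E\norm{H\epsilon}^2=(1-\theta)^2\,\E\norm{H\epsilon^*}^2+\theta\,\E\tr H$.
The equality in \eqref{eq:pyth} then yields
\begin{equation}
\label{eq:refit}
\E L(y^*,y)-\E L(y^*,y^*)
=\theta\,\E\tr H-\theta(2-\theta)\,\E\norm{H\epsilon^*}^2 .
\end{equation}
This is a difference of two numbers in $[0,2n\alpha]$, because $\tr H\le n$ and
$\theta\,\E\norm{\epsilon^*}^2=n\alpha$. Add the two bounds and use
\eqref{eq:targets}.
\end{proof}

\begin{remark}
The corresponding step in the proof of \citet[Theorem 3.5]{tian} leaves out the
cross term $-2\,\E\ip{H\epsilon^*}{\omega}$. Identity \eqref{eq:refit} includes
it, and confirms that it does not change the order of the bias.
\end{remark}

\subsection{Variance}

The variance is at most the mean squared error, and we bound the latter
directly.

\begin{theorem}
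\label{thm:mse}
Under Assumption \ref{A:proj}, for $0<\alpha\le\delta$,
\[
\Var\bigl[\hErr\bigr]^{1/2}\le\Lnorm{\hErr-\Err}
\le\Bigl(1+\frac1\alpha\Bigr)\bigl(\sqrt{2n}+5R\bigr).
\]
\end{theorem}

\begin{proof}
The vector $\Delta$ lies in the range of $P=P_{\hM(y^*)}$, so
\[
2|\ip{\epsilon^-}{\Delta}|=2|\ip{P\epsilon^-}{\Delta}|
\le Q(\epsilon^-)+L(y^*,y).
\]
Also $0\le2\tr H\le2K\le R$, and $|\Err-n|\le R$ by \eqref{eq:interval}. Thus
\eqref{eq:expand} gives, pointwise,
\begin{equation}
\label{eq:pointwise}
\bigl|\hErr-\Err\bigr|
\le\bigl|\norm{\epsilon^-}^2-ns\bigr|+Q(\epsilon^-)+2L(y^*,y)+2R .
\end{equation}
By $\Var[\chi^2_n]=2n$, Lemma \ref{lem:max} and \eqref{eq:loss}, the four terms
have $L^2$ norms at most $s\sqrt{2n}$, $sR$, $2R$ and $2R$. Since $s\ge1$,
their sum is at most $s(\sqrt{2n}+5R)$.
\end{proof}

\subsection{The rate and the choice of $\alpha$}

\begin{corollary}
\label{cor:main}
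Under Assumptions \ref{A:proj}--\ref{A:acc}, uniformly in $0<\alpha\le\delta$,
\begin{gather*}
\frac1n\bigl|\E\,\hErr-\Err\bigr|=O\bigl(\min\{\alpha,n^{-1/2}\}\bigr),\\
\Var\biggl[\frac{\hErr}{n}\biggr]
\le\frac1{n^2}\,\E\bigl(\hErr-\Err\bigr)^2=O\Bigl(\frac1{n\alpha^2}\Bigr).
\end{gather*}
In particular, all three statements in \eqref{eq:main} hold. For fixed
$\alpha\in(0,\delta]$, the mean squared error of $\hErr/n$ is $O(n^{-1})$.
\end{corollary}

\begin{proof}
Substitute $R=O(\sqrt n)$ in \eqref{eq:interval} and in Theorems
\ref{thm:bias} and \ref{thm:mse}, and use Theorem \ref{thm:unbiased} to
identify the bias. The choice $\alpha=n^{-1/4}$ is allowed once
$n\ge\delta^{-4}$.
\end{proof}

\section{Further properties}
\label{sec:further}

\subsection{A matching lower bound}

\begin{proposition}
\label{prop:lower}
Under Assumption \ref{A:proj}, $\Var[\hErr]\ge2(n-K)(1+1/\alpha)^2$ for every
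$\alpha>0$.
\end{proposition}

\begin{proof}
Given $y^*$, the matrix $H$ is fixed and $y^--Hy=(I-\theta H)\epsilon^-+c$ for
a fixed vector $c$. In an orthonormal eigenbasis of $H$, the coordinates of
$y^--Hy$ are conditionally independent. At least $n-K$ of them are normal with
variance $s$, and the square of each such coordinate has variance at least
$2s^2$. Hence $\Var[\hErr]\ge\E\Var[\hErr\mid y^*]\ge2(n-K)s^2$.
\end{proof}

So for every rule covered by Corollary \ref{cor:main}, the mean squared error
of $\hErr/n$ has exact order $1/(n\alpha^2)$. With a single draw of $\omega$, a
fixed $\alpha$ thus improves on $\alpha=n^{-1/4}$ by a factor of order
$\sqrt n$. The proposition also shows that the variance bound in
\eqref{eq:main} requires bounded $\alpha$; the original proof likewise uses
$\alpha\le\delta$, through Assumption \ref{A:acc}.

By Jensen's inequality, the upper bounds of Section \ref{sec:bv} also hold for
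Tian's averaged estimator $\E[\hErr\mid y]$. We claim no lower bound for that
estimator.

\subsection{Sub-Gaussian errors}

\citet[Section 6]{tian} suggests that normality of the errors might be relaxed
to a sub-Gaussian condition. The vectors $y^*$ and $y^-$ are then no longer
independent in general. However, the proof of Theorem \ref{thm:mse} does not
use their independence.

\begin{proposition}
\label{prop:subg}
Suppose that the $\epsilon_i$ are independent, with mean $0$, variance $1$ and
$\E e^{t\epsilon_i}\le e^{\kappa t^2/2}$ for all real $t$, where $\kappa\ge1$.
Keep $\omega\sim N(0,\alpha I)$, and redefine $B$ as the larger of
$\norm{a(y)}_{L^2}$ and $\norm{a(y^*)}_{L^2}$. Under Assumption \ref{A:proj},
with $R=B+D$,
\[
\Lnorm{\hErr-\Err}\le\kappa\Bigl(1+\frac1\alpha\Bigr)\bigl(4\sqrt n+5R\bigr).
\]
\end{proposition}

\begin{proof}
The bound $\E e^{\ip{w}{z}}\le e^{v\norm{w}^2/2}$, $w\in\real^n$, holds for
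$(z,v)=(\epsilon,\kappa)$ and for $(z,v)=(\epsilon^-,\kappa s)$. As in
\citet{hkz}, introduce an independent $g\sim N(0,I)$ to get
\[
\E e^{\norm{P_Mz}^2/(4v)}=\E e^{\ip{P_Mg}{z}/\sqrt{2v}}
\le\E e^{\norm{P_Mg}^2/4}.
\]
The proof of Lemma \ref{lem:max} uses only this exponential moment, so again
$\norm{Q(z)}_{L^2}\le vD$. Hence the first two bounds in \eqref{eq:loss}, and
with them \eqref{eq:interval} and \eqref{eq:pointwise}, hold with $\kappa R$ in
place of $R$. Integrating the tail bound
$\mathbb{P}(|z_i|>t)\le2e^{-t^2/(2v)}$ gives $\E z_i^4\le16v^2$. The
coordinates of $\epsilon^-$ are independent with variance $s$, so the first
term of \eqref{eq:pointwise} has $L^2$ norm at most $4\kappa s\sqrt n$. Sum the
four terms as before.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof also shows the limits of the result.
\begin{itemize}
\item By \eqref{eq:interval}, Assumptions \ref{A:proj}--\ref{A:acc} force
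$\Err/n=\sigma^2+O(n^{-1/2})$. The constant $\sigma^2$ therefore also estimates
$\Err/n$ with squared error $O(n^{-1})$. Rates under these assumptions, or
under Tian's stronger ones, do not show that $\hErr$ measures the cost of the
search. The property that sets $\hErr$ apart is its exact unbiasedness for
$\Err_\alpha$.
\item Theorems \ref{thm:bias} and \ref{thm:mse} hold for every $n$ and every
value of $R$. For fixed $\alpha$ they give consistency whenever $R=o(n)$. When
$R$ is of order $n$, the bound \eqref{eq:pointwise} is too crude to give
consistency.
\end{itemize}

\section{Proofs of the lemmas}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:max}]
By homogeneity take $v=1$, and write $Q=Q(z)$. Each $\norm{P_Mz}^2$ is
$\chi^2_d$ with $d\le K+1$, and $\E e^{\chi^2_d/4}=2^{d/2}$. Bounding the
maximum by the sum,
\[
\E e^{Q/4}\le|\cM|\,2^{(K+1)/2}\le e^{D/4}.
\]
The inequality $1+t\le e^t$ gives $Q\le(D-8)+8e^{(Q-D)/8}$. Here $D-8\ge0$, and
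the exponential has $L^2$ norm at most $1$ by the display. Hence
$\norm{Q}_{L^2}\le D$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:change}]
Let $\phi$ and $\psi$ be the densities of $y$ and $y^*$. The mean value theorem
for the logarithm gives $|\psi-\phi|\le(\psi+\phi)|\log(\psi/\phi)|$, and so
$(\psi-\phi)^2\le(\psi+\phi)\cdot(\psi-\phi)\log(\psi/\phi)$. By the
Cauchy--Schwarz inequality,
\[
\Bigl(\int f\,(\psi-\phi)\Bigr)^2
\le\int f^2(\psi+\phi)\cdot\int(\psi-\phi)\log\frac\psi\phi .
\]
The first factor is at most $2F^2$. Since $\log(\psi/\phi)(x)$ is a constant
plus $\theta\norm{x-\mu}^2/2$, the second factor equals
\[
\frac\theta2\bigl(\E\norm{\epsilon^*}^2-\E\norm{\epsilon}^2\bigr)
=\frac{\theta n\alpha}{2}\le\frac{n\alpha^2}{2}. \qedhere
\]
\end{proof}

\end{document}
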